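# The Value of a Curriculum: Minimax Optimality of Self-Paced Curriculum Learning under Heavy-Tailed Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-paced curriculum learning (SPCL) combines a regularizer, which suppresses large losses, with a curriculum region, which expresses prior knowledge about the reliability of samples. Its latent objective is known, but its statistical value is not. We determine this value for every prior on the set of corrupted samples. A linear program assigns to the prior an effective sample size $N$. For losses with bounded $r$-th moment, $1<r\le2$, SPCL with the hard regularizer and a suitable region has excess risk $O(N^{-(1-1/r)})$. For no prior can any learner improve on this by more than a polylogarithmic factor. A second lower bound, free of logarithms, shows that SPCL is consistent whenever any learner is. For all partial order and group curriculums we give the rate by an explicit formula. The main tool is a new random sampling theorem for arbitrary set families.

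## 1. Introduction

Curriculum learning [1] and self-paced learning (SPL) [2] train a model on easy samples before hard ones. In the former a teacher supplies the order, and in the latter the learner reads it from its own losses. SPCL [3] uses both sources by restricting the self-paced weights to a curriculum region.

The robustness of these regimes has been explained through a latent objective. Meng et al. [4] showed that SPL minimizes a concave function of the losses. Liu, Ma, Meng, Wang and Zhang [5] identified this function as a concave conjugate and proved that a curriculum acts on it by sup-convolution. They also worked out its form for partial order and group curriculums.

These results describe what SPCL optimizes. They leave open how much a curriculum is worth, which region and age to choose, and whether a different method could use the same knowledge better. Robust statistics answers such questions for particular priors. Optimal heavy-tailed rates are known without corruption [6, 7] and when only the number of outliers is bounded [8]. Batches that are corrupted as a whole are treated in [9, 10]. For general unions of convex hypotheses, Juditsky and Nemirovski [11] give estimators that are optimal up to a factor, in sample size, logarithmic in the number of sets. For a corruption prior that factor can be of order $n$.

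We allow an arbitrary family of possible corrupted sets, like the adversary structures of cryptography [12], and make three contributions. First, we construct from the family a curriculum region and an age, and bound the excess risk of SPCL. Second, we prove that this bound is optimal up to logarithmic factors for every family, and we obtain an exact criterion for consistency. Third, we compute the rate for every partial order. The results concern global minimizers. We make no claim about running time and have not optimized the logarithmic exponent.

Section 2 collects the tools. Section 3 states the main theorem and designs the learner, and Section 4 gives the lower bounds. Section 5 treats partial order and group curriculums. The longer proofs are in the appendices.

## 2. Related contents on random sets

We identify subsets of $[n]$ with their indicator vectors. For $w\in\mathbb R_+^n$ put $w(A)=\sum_{i\in A}w_i$ and $|w|=w([n])$. The law $\mu_p$ includes each element independently with probability $p$. A *$\gamma$-thinning* of a set keeps each element independently with probability $\gamma$.

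Throughout, $n\ge3$ and $L=\log n$, and $c,C>0$ are universal constants. Entropy, mutual information and relative entropy are written $\mathsf H,\mathsf I,\mathrm{KL}$, and $\mathrm{kl}$ is the relative entropy between Bernoulli laws. A *family* is a nonempty collection of subsets of $[n]$ that is closed under taking subsets.

### 2.1 Spread and hitting

**Definition 1.** A random set $S$ is *$q$-spread* if $\Pr(T\subset S)\le q^{|T|}$ for all $T$. A random set $D$ is *$(a,\eta)$-hitting on $R$* if
$$\Pr(D\cap T=\emptyset)\le e^{a-\eta|T|}\quad\text{for all }T\subset R.$$
We omit $R$ when $R=[n]$.

Spread measures and the following duality come from the theory of thresholds [13, 14]. For a family $\mathcal D$ let
$$\mathcal K(\eta)=\min\Big\{\sum_Tg(T)e^{-\eta|T|}:\ g\ge0,\ \sum_{T:\,T\cap D=\emptyset}g(T)\ge1\ \text{ for all }D\in\mathcal D\Big\}.\tag{1}$$

**Property 1 (Duality).** An $(a,\eta)$-hitting law on $\mathcal D$ exists if and only if $\mathcal K(\eta)\ge e^{-a}$. Such a law is also $(a/k,\eta/k)$-hitting for every $k\ge1$.

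Indeed, the dual of (1) maximizes the mass of a measure $\pi$ on $\mathcal D$ subject to $\pi(D\cap T=\emptyset)\le e^{-\eta|T|}$. The second claim holds because probabilities are at most one.

### 2.2 Entropy and moments

**Property 2 (Entropy).**

(a) Suppose $\mathbb E_Pe^{\phi(y,X)}\le e^a$ for every $y$. Under any joint law $Q$ of $(X,Y)$,
$$\mathbb E_Q\phi(Y,X)\le a+\mathrm{KL}(Q_X\|P)+\mathsf I(X;Y),\qquad \mathsf I(X;Y)\le \mathsf H(Y).$$

(b) A random set $Y$ satisfies $\mathsf H(Y)\le L\,\mathbb E|Y|+1$.

(c) Let $d(x,y)^2=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2$. Then $d$ is a metric, $d^2$ is jointly convex, and $d^2\le\mathrm{kl}$. For $p\le1/2$ we have $\mathrm{kl}(x\|p)\le(2+\log\frac1p)\,d(x,p)^2$.

Part (a) is the Donsker–Varadhan inequality, part (b) follows from $\sum_Yn^{-|Y|}\le e$, and part (c) is standard [15].

**Property 3 (Moments).**

(a) For $R\sim\mu_p$, $w\in[0,1]^n$ and $0<\varepsilon\le1$,
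$$\mathbb Ee^{\varepsilon w(R)}\le e^{\varepsilon(1+\varepsilon)p|w|},\qquad \mathbb Ee^{-\varepsilon w(R)}\le e^{-\varepsilon(1-\varepsilon/2)p|w|}.$$

(b) If $D$ is $(a,\eta)$-hitting and $\eta\le1$, then $\mathbb Ee^{\eta|A|-2L|A\cap D|}\le e^{a+1}$ for every $A$.

Part (a) is the usual Chernoff estimate. For (b), sum over the values $F$ of $A\cap D$ and use $\Pr(A\cap D=F)\le e^{a-\eta|A\setminus F|}$.

### 2.3 Cores and domination

The next statement is the density-restoring partition of [16].

**Property 4 (Core).** Let $J$ be a random set and $0<z<1$. There is a function $F\subset J$ of $J$ such that $J\setminus F$ is $z$-spread given $F$, and $\mathsf H(F)\le \mathbb E|F|\log\frac1z+1$.

*Proof.* Let $\mathcal J_j$ be the set of values of $J$ still unassigned at step $j$. Choose an inclusion-maximal $F_j$ with $\Pr(F_j\subset J\mid\mathcal J_j)\ge z^{|F_j|}$, and assign it to all unassigned values that contain it. Maximality gives the spread property. The entropy bound follows from $\Pr(F=F_j)\ge z^{|F_j|}\Pr(\mathcal J_j)$ and $\int_0^1\log\frac1x\,dx=1$. ∎

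**Lemma 1 (Domination).** The $\frac12$-thinning of a $q$-spread set is stochastically dominated by $\mu_{q/(1+q)}$.

This is a close relative of Li's coupling theorem for spread measures [17], and we claim no novelty for it. Appendix A gives a short proof by signed kernels, a device used for intersecting families by Friedgut [18].

## 3. Minimax theory for SPCL

### 3.1 SPCL regime

Let $\mathcal F$ be a finite class of models. The clean data form a table of losses $l_i(f)\ge0$ with $n$ i.i.d. rows, and $\mathbb E\,l_i(f)^r\le1$ for every $f$. The risk of $f$ is $\bar l(f)=\mathbb E\,l_i(f)\in[0,1]$.

A *prior* is a family $\mathcal B$ known to the learner. An adversary inspects the table, chooses $B\in\mathcal B$, and alters the rows in $B$. The learner sees the altered table $\tilde l$. We consider two models, each with an associated family $\mathcal D$.

- **Hard outliers.** The adversary may only increase losses. Put $\mathcal D=\mathcal B$.
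- **Arbitrary outliers.** The adversary may write any nonnegative values. Put $\mathcal D=\{B\cup B':B,B'\in\mathcal B\}$.

Fix $u\ge3$. The *minimax excess risk* $\mathcal E^*$ is the infimum of those $\epsilon$ for which some learner, possibly randomized, guarantees
$$\bar l(\hat f)\le\min_f\bar l(f)+\epsilon\quad\text{with probability at least }1-e^{-u}$$
against all admissible distributions and adversaries.

SPCL with the hard regularizer, age $\lambda$ and region $\Psi\subset[0,1]^n$ minimizes over $f$ the latent objective $F_{\lambda,\Psi}(\tilde{\mathbf l}(f))$, where
$$F_{\lambda,\Psi}(\mathbf l)=\min_{\mathbf v\in\Psi}\{\langle\mathbf v,\mathbf l\rangle-\lambda|\mathbf v|\}.$$

### 3.2 Effective sample size

**Definition 2.** The *effective sample size* of the prior is $N=1/\eta^*$, where $\eta^*$ is the largest $\eta\le1$ for which $\mathcal D$ carries a $(u,\eta)$-hitting law.

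The empty set is $(u,u/n)$-hitting, so $1\le N\le n$. Without corruption, $N=\max\{1,n/u\}$.

**Theorem 1 (Minimax Optimality of SPCL).** Let $1<r\le2$, $u\ge3$ and $2\le|\mathcal F|\le e^u$. For every prior, in either model,
$$c\,\max\Big\{\frac1N,\ \frac{N^{-(1-1/r)}}{(\log n)^{64}}\Big\}\ \le\ \mathcal E^*\ \le\ 12\,N^{-(1-1/r)}.$$
For hard outliers the upper bound is attained by SPCL with age $\lambda=(N/4)^{1/r}$ and a convex region depending only on $\mathcal B$ and $u$. For arbitrary outliers it is attained by minimizing a maximum of such SPCL objectives.

**Corollary 1 (Consistency).** Fix $u$ and $r$. Along any sequence of priors, $\mathcal E^*\to0$ if and only if $N\to\infty$. In that case the learner of Theorem 1 is consistent.

### 3.3 Designing the region and the age

We now prove the upper bound. It is trivial for $N=1$, so let $N>1$. Put $\eta=4/N$ and $\lambda=\eta^{-1/r}$. By Property 1 there is no $(3u,\eta)$-hitting law, so an optimal $g$ in (1) has value less than $e^{-3u}$.

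For $D\in\mathcal D$, let $\mathbb E_D$ denote the average over the sets $T$ disjoint from $D$, with weights proportional to $g(T)$. Define
$$\mathbf v_D=\mathbb E_D\mathbf 1_T\big/\mathbb E_D|T|.$$
The denominator is positive because $g(\emptyset)<1$. Thus $\mathbf v_D$ is a probability vector that vanishes on $D$.

Fix $f$ and put $X_i=\min\{l_i(f),\lambda\}/\lambda$. Then $\mathbb EX_i^2\le\mathbb EX_i^r\le\eta$, and hence $\mathbb Ee^{\pm(X_i-\mathbb EX_i)}\le e^\eta$. By Markov's inequality, with probability at least $1-2|\mathcal F|e^{-3u}\ge1-e^{-u}$,
$$\sum_Tg(T)\exp\Big(\pm\sum_{i\in T}(X_i-\mathbb EX_i)-2\eta|T|\Big)\le1$$
for both signs and all $f$.

Restrict this sum to the sets disjoint from $D$, whose total weight is at least one. Jensen's inequality gives $|\langle\mathbf v_D,X\rangle-\mathbb EX_1|\le2\eta$. Truncation changes the mean loss by at most $\lambda^{1-r}=\lambda\eta$. So for all $D$ and $f$,
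$$\big|\langle\mathbf v_D,\min\{\mathbf l(f),\lambda\}\rangle-\bar l(f)\big|\le\Delta:=3\eta^{1-1/r}.\tag{2}$$

For hard outliers take
$$\Psi=\big\{\mathbf v:\ 0\le\mathbf v\le\bar{\mathbf v}\text{ for some }\bar{\mathbf v}\in\operatorname{conv}\{\mathbf v_B:B\in\mathcal B\}\big\}.$$
Then $F_{\lambda,\Psi}(\tilde{\mathbf l})+\lambda=\min_B\langle\mathbf v_B,\min\{\tilde{\mathbf l},\lambda\}\rangle$. Since $\tilde{\mathbf l}\ge\mathbf l$, this is at least $\bar l(f)-\Delta$. Choosing $B$ to be the corrupted set $B_0$ shows that it is at most $\bar l(f)+\Delta$.

For arbitrary outliers, form $\Psi_B$ in the same way from the vectors $\mathbf v_{B\cup B'}$, $B'\in\mathcal B$, and use the objective $\max_BF_{\lambda,\Psi_B}$. This max–min form follows [11]. The choices $B=B_0$ and $B'=B_0$ give the same two bounds.

In both models the excess risk is at most $2\Delta\le12N^{-(1-1/r)}$. ∎

## 4. Two lower bounds for all learners

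### 4.1 Indistinguishable losses

**Lemma 2 (Two Points).** Let $s,s'\le p$. Suppose $x\sim\mu_s$ and $y\sim\mu_{s'}$ can be coupled so that $\Pr(x\triangle y\in\mathcal D)>2e^{-u}$. Then $\mathcal E^*\ge p^{-1/r}|s-s'|/2$.

*Proof.* Give one model the loss vector $p^{-1/r}x$ in the first scenario and $p^{-1/r}y$ in the second. Give all other models the constant loss $p^{-1/r}(s+s')/2$. Every model then has excess risk $p^{-1/r}|s-s'|/2$ in one of the two scenarios.

In each scenario the adversary samples the other vector from the coupling. If $x\triangle y\in\mathcal D$, both adversaries can produce the same table. For hard outliers they use $\max\{x,y\}$. For arbitrary outliers they write $x\triangle y\subset B\cup B'$ and use $y$ on $B$ and $x$ elsewhere. So the learner's two failure probabilities add up to more than $2e^{-u}$. ∎

**Theorem 2 (From Hitting to Risk).** Let $R\sim\mu_p$, $0<h\le1$ and $a>0$. Suppose that, with probability at least $1/2$, the family $\mathcal D$ carries a law that is $(a,h)$-hitting on $R$. The law may depend on $R$. Then
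$$\mathcal E^*\ge c\,p^{1-1/r}\min\{h,\sqrt{hu/a}\}.$$

The proof is in Appendix B. Taking $p=1$, $a=u$ and $h=1/N$ gives $\mathcal E^*\ge c/N$.

### 4.2 A sampling theorem

Under heavy tails, the mean may be decided by a few samples with very large losses. These form a sparse random set $R$. To reach the sharp rate, the adversary must control a substantial part of $R$, and must do so inside every subset of $R$. The following theorem shows that this is always possible.

**Theorem 3 (Sampling).** Let $n$ exceed a universal constant, $a\ge1$ and $1/n\le\eta\le1$. Suppose $\mathcal D$ carries an $(a,\eta)$-hitting law, and let $R\sim\mu_p$ with $p=\eta L^{-7}$. With probability at least $1/2$, the family $\mathcal D$ carries a law that is $(2aL,L^{-60})$-hitting on $R$.

The proof is in Appendix C. No bound on the number or the sizes of the sets in $\mathcal D$ is needed.

Apply Theorem 3 with $a=u$ and $\eta=1/N$, and then Theorem 2. This gives $\mathcal E^*\ge cN^{-(1-1/r)}L^{-64}$ for large $n$. For bounded $n$ the same inequality follows from $\mathcal E^*\ge c/N$. This completes the proof of Theorem 1.

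## 5. Partial order and group curriculums

### 5.1 Partial order curriculum

Let $j\preceq i$ mean that sample $j$ is no more reliable than sample $i$. We allow any preorder, so groups appear as equivalence classes. Write ${\downarrow}i=\{j:j\preceq i\}$ and ${\uparrow}j=\{i:j\preceq i\}$.

The prior $\mathcal B_k$ consists of the sets $B$ with $|\bigcup_{i\in B}{\downarrow}i|\le k$. For $0<k<n$ define
$$N_k=\min_{|W|\le k}\ \sum_{i=1}^n\min\Big\{\frac1u,\ \frac{|{\downarrow}i\setminus W|}{k}\Big\}.$$

**Theorem 4 (Value of a Partial Order).** Under the assumptions of Theorem 1, in either model,
$$\mathcal E^*(\mathcal B_{k/16})\le C\min\{1,N_k^{-(1-1/r)}\},\qquad \mathcal E^*(\mathcal B_{2k})\ge c\min\{1,N_k^{-(1-1/r)}\}.$$

The proof is in Appendix D. There are no logarithmic factors here, at the price of a constant factor in the budget $k$. A sample contributes according to the number of samples that it outranks, after the adversary has removed the $k$ most useful ones.

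### 5.2 Group curriculum and other examples

Let $k=\epsilon n$ with $\epsilon\le1/8$. Without any order, $N_k\asymp\min\{n/u,1/\epsilon\}$. For $r=2$ this is the familiar rate $\sqrt{u/n}+\sqrt\epsilon$ of [8].

Now consider three curriculums:

- disjoint groups of size $m$;
- disjoint chains of length $m$;
- two equal layers joined by any $m$-regular bipartite graph.

In each case $|{\downarrow}i|\le m+1$ for all $i$. Also, for every $W$ with $|W|\le k$, a constant fraction of the samples satisfy $|{\downarrow}i\setminus W|\ge cm$. All three therefore have
$$N_k\asymp\min\{n/u,\ m/\epsilon\}.$$
In particular, a chain is worth as much as a group of the same size, although it is specified by only $m-1$ comparisons.

## 6. Conclusion

For heavy-tailed losses, the value of any prior on corrupted samples is measured by one number, its effective sample size $N$. The linear program that defines $N$ also supplies a curriculum region, and the appropriate age is of order $N^{1/r}$. With these choices SPCL, in its max–min form for arbitrary outliers, is minimax optimal up to logarithmic factors. The best logarithmic exponent remains open, as does the question of which priors admit an efficient implementation.

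## Appendix A. Proof of Lemma 1

Put $\theta=q/(1+q)$. Let $\mathcal U$ be an increasing event with $\gamma=1-\mu_\theta(\mathcal U)>0$. Let $\psi=1-\mathbf 1_{\mathcal U}$, with coefficients $\hat\psi(T)$ in the orthonormal Fourier basis of $\mu_\theta$.

Fix a value $S$ of the spread set. Let $\phi$ be the restriction of $\mathbf 1_{\mathcal U}$ to subsets of $S$, expanded under $\mu_{1/2}$, and let $\alpha_S$ be its mean. On each coordinate of $S$ use the signed kernel
$$\kappa(1,1)=\tfrac12,\quad\kappa(1,0)=0,\quad\kappa(0,1)=\theta-\tfrac12,\quad\kappa(0,0)=1-\theta.$$
Its marginals are Bernoulli$(\frac12)$ and Bernoulli$(\theta)$, and the product of the two normalized characters has integral $q^{-1/2}$. Outside $S$ set $x_i=0$ and let $y_i$ be Bernoulli$(\theta)$.

The product kernel is supported on $x\subset y$, where $\phi(x)\psi(y)=0$. Hence $\sum_{T\subset S}q^{-|T|/2}\hat\phi(T)\hat\psi(T)=0$. By Cauchy–Schwarz,
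$$\alpha_S^2\gamma^2\le\alpha_S(1-\alpha_S)\sum_{\emptyset\ne T\subset S}q^{-|T|}\hat\psi(T)^2.$$
In particular $\alpha_S<1$. Averaging over $S$ and using the spread property gives
$$\mathbb E\frac{\alpha_S}{1-\alpha_S}\le\frac{\gamma(1-\gamma)}{\gamma^2}=\frac{1-\gamma}{\gamma}.$$
Jensen's inequality yields $\mathbb E\alpha_S\le1-\gamma=\mu_\theta(\mathcal U)$. ∎

## Appendix B. Proof of Theorem 2

Fix a set $R$ on which the hypothesis holds. Choose $T_0\subset R$ maximizing $\Pr(D\cap T_0=\emptyset)e^{h|T_0|/2}$. The maximum is at least one, so $|T_0|\le2a/h$. Conditioned on $D\cap T_0=\emptyset$, the set $D$ is $(0,h/2)$-hitting on $R_0=R\setminus T_0$.

Put $\delta=\min\{h/2,\sqrt{hu/a}\}$ and $\theta=1/(1+e^\delta)$. Under the conditioned law, $S=R_0\setminus D$ is $e^{-\delta}$-spread.

We claim that $\mu_{1/2}$ and $\mu_\theta$ on $R_0$ can be coupled so that $x\triangle y\in\mathcal D$ always. Call such a pair *related*. By Hall's theorem it suffices to show that $\mu_{1/2}(\mathcal A)+\mu_\theta(\mathcal A')\le1$ whenever $\mathcal A\times\mathcal A'$ contains no related pair.

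We use Kleitman's compressions [19]. Fix $i$ and consider the edges $\{z,z\cup\{i\}\}$ of the cube. Move each member of $\mathcal A$ that is alone on its edge to the top, and each such member of $\mathcal A'$ to the bottom. Neither measure decreases, and no related pair is created:

- If a new related pair differs at $i$, then all pairs of points on its two edges are related.
- If it agrees at $i$, then one of the two edges was full, and that edge supplies an original related pair.

By repetition we may assume that $\mathcal A$ is increasing and $\mathcal A'$ is decreasing. Since $x$ and $x\cap S$ are related, $x\in\mathcal A$ implies $x\cap S\notin\mathcal A'$. Lemma 1 now gives $\mu_{1/2}(\mathcal A)\le1-\mu_\theta(\mathcal A')$, which proves the claim.

On $T_0$ the relative entropy of $\mu_{1/2}$ with respect to $\mu_\theta$ is $|T_0|\log\cosh(\delta/2)\le u/4$. By the Bretagnolle–Huber inequality, the two laws can be coupled on $T_0$ to agree with probability at least $\frac12e^{-u/4}$.

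Set both vectors to zero outside $R$, and use any coupling when the hypothesis fails for $R$. This couples $\mu_{p/2}$ and $\mu_{p\theta}$ so that the difference lies in $\mathcal D$ with probability at least $\frac14e^{-u/4}>2e^{-u}$. Since $\frac12-\theta\ge\delta/5$, Lemma 2 completes the proof. ∎

## Appendix C. Proof of Theorem 3

We first replace the hitting set by a thin one, and then by one that is also spread. The latter can be placed inside a sample from $\mu_p$. Finally, we condition on a noisy copy of that sample.

Throughout, $n$ is large and
$$K=\lceil2L\rceil,\qquad\beta=L^{-7},\qquad q=\eta L^{-9},\qquad p_0=\frac q{8\beta}=\frac{\eta}{8L^2},\qquad p=L^2q.$$
The logarithms of $1/q$, $1/p_0$ and $1/p$ are at most $2L$.

### C.1 A thin hitting set

**Lemma 3.** There is a $(2a,qL^{-2})$-hitting random set $G\in\mathcal D$ with the following property. If $F$ and $U$ are functions of $G$ with $F\subset G\cap U$ and $\mathsf H(F)\le\mathbb E|F|\log\frac1{eq}+1$, then
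$$\mathbb E|F|\le C\beta L^2q\,\mathbb E|U|+CL(\mathsf H(U)+1).\tag{3}$$

*Proof.* Let $D\in\mathcal D$ be $(a,\eta)$-hitting.

*Step 1: one round.* Let $V=V(D)\in[0,1]^n$ vanish on $D$. We generate a random set $X$ one coordinate at a time. Put
$$m_i=\mathbb E[V_i\mid X_{<i}],\qquad b_i=\Pr(i\in D\mid X_{<i}),\qquad A=\{i:b_i<2p_0\}.$$
Given $(D,X_{<i})$, include $i$ with probability
$$\pi_i=\begin{cases}p_0,&i\in A,\\ p_0-p_0V_i+p_0m_i\mathbf 1_{\{i\in D\}}/b_i,&i\notin A.\end{cases}$$
This number lies in $[0,1]$ and has conditional mean $p_0$ given $X_{<i}$. Thus $X\sim\mu_{p_0}$.

Put $V_i'=V_i\Pr(i\in A\mid D)$. Then $\mathbb E[X_i\mid D]=p_0(1-V_i+V_i')$ for $i\notin D$, and $\mathbb E[X_i\mid D]\ge p_0$ for $i\in D$.

Convexity gives $\mathrm{kl}(\pi_i\|p_0)\le4L|\pi_i-p_0|$, so
$$\mathsf I(D;X)=\sum_i\mathbb E\,\mathrm{kl}(\pi_i\|p_0)\le8Lp_0\,\mathbb E|V|.$$
The set $A$ is a function of $X$, and $\mathbb E|A\cap D|\le2p_0\mathbb E|A|$. Properties 2(a) and 3(b) give
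$$\eta\,\mathbb E|A|\le4Lp_0\,\mathbb E|A|+8Lp_0\,\mathbb E|V|+2a.$$
Consequently $\mathbb E|V'|\le\mathbb E|A|\le\frac12\mathbb E|V|+3a/\eta$.

*Step 2: construction of $G$.* Start from $V=\mathbf 1-\mathbf 1_D$ and perform $K$ rounds with the same $D$, replacing $V$ by $V'$ each time. The final vector, again called $V$, satisfies $\mathbb E|V|\le7a/\eta$.

Let $X$ now be the set produced in a uniformly chosen round, so that $X\sim\mu_{p_0}$. Put $t=p_0/K$ and
$$Z=\mathbb E[X\mid D]-(p_0-t)\mathbf 1-tV.$$
By telescoping, $Z$ vanishes outside $D$. Also $0\le Z\le\mathbb E[X\mid D]$.

From now on condition $D$ on the event $|V|\le14a/\eta$, which has probability at least $1/2$. Jensen's inequality and Property 3(a) give, for every fixed $T$,
$$\mathbb Ee^{Z(T)-2p_0|T|}\le2,\qquad\mathbb Ee^{-\beta Z(T)}\le e^{2a-\beta t|T|/2}.\tag{4}$$
The second bound uses $\beta p_0\le t$.

Given $D$, let $G$ contain each $i$ independently with probability $\beta Z_i$. Then $G\subset D$. By (4), $G$ is $(2a,qL^{-2})$-hitting.

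*Step 3: proof of (3).* Put $J=G\cap U$ and
$$S=\{i:\Pr(i\in J\mid U,J_{<i})>q\}\subset U,$$
with conditional probabilities set to zero on null histories. Then $\mathbb E|G\cap S|\ge q\,\mathbb E|S|$, and $J\setminus S$ is $q$-spread.

For each fixed value of $U$, membership of $i$ in $S$ depends only on $G_{<i}$. For that fixed rule, $\mathbb Ee^{|G\cap S|-2\beta Z(S)}\le1$. Applying Property 2(a) to this bound and to (4) yields
$$\mathbb E|G\cap S|\le2\beta\,\mathbb EZ(S)+\mathsf H(U)\le\tfrac q2\mathbb E|S|+2\beta(\mathsf H(S)+1)+\mathsf H(U).$$
Since $\mathsf H(S)\le\mathsf H(U)+L\mathbb E|J|+1$, we obtain
$$\mathbb E|G\cap S|\le4\beta L\,\mathbb E|J|+4\mathsf H(U)+1.$$
The same two inequalities, applied to $U$ in place of $S$, give $\mathbb E|J|\le q\mathbb E|U|+2\mathsf H(U)+1$.

Finally, $F\setminus S$ is $q$-spread, so
$$\mathbb E|F\setminus S|\log\tfrac1q\le\mathsf H(F\setminus S)\le\mathsf H(F)+L\,\mathbb E|F\cap S|+1.$$
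The assumption on $\mathsf H(F)$ turns this into $\mathbb E|F|\le3L\,\mathbb E|G\cap S|+2$. Combining the three estimates proves (3). ∎

### C.2 A hitting set that is also spread

**Lemma 4.** Put $\eta_1=pL^{-8}$. The family $\mathcal D$ carries a law that is both $p$-spread and $(2aL,\eta_1)$-hitting.

*Proof.* *Step 1: meeting a fixed list.* Let $\mathcal T$ be a collection of sets with
$$\sum_{T\in\mathcal T}e^{-\eta_1|T|}\le e^{-5a}.\tag{5}$$
We construct a $p$-spread member of $\mathcal D$ that meets every $T\in\mathcal T$.

Take $G$ from Lemma 3 and put $\theta=q/(4L^3)$ and $\theta'=\theta/(2K)$. By Property 3(b), Markov's inequality and (5), with probability at least $3/4$,
$$|G\cap T|\ge\theta|T|\quad\text{for all }T\in\mathcal T.\tag{6}$$

Set $J_0=G$. Given $J_k$, let $F_k$ be its core from Property 4 with $z=eq$. Build $U_{k+1}$ from $F_k$ by a fixed greedy rule. Start from $U=\emptyset$, and while some $T\in\mathcal T$ satisfies $|(T\cap F_k)\setminus U|>\theta'|T|$, replace $U$ by $U\cup T$. Put $J_{k+1}=F_k\cap U_{k+1}$. Then
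$$|T\cap J_{k+1}|\ge|T\cap F_k|-\theta'|T|\quad\text{for all }T\in\mathcal T.\tag{7}$$

The selected sets have total size at most $|F_k|/\theta'$. Give a finite sequence of members of $\mathcal T$ the weight $\prod_je^{-\eta_1|T_j|}$. By (5) these weights sum to at most $e$. Therefore
$$\mathbb E|U_{k+1}|\le\mathbb E|F_k|/\theta',\qquad\mathsf H(U_{k+1})\le(\eta_1/\theta')\,\mathbb E|F_k|+1.$$
Now apply (3) to $F_{k+1}\subset G\cap U_{k+1}$. Since $\theta'\ge q/(24L^4)$ and $\eta_1=qL^{-6}$,
$$\mathbb E|F_{k+1}|\le(C/L)\,\mathbb E|F_k|+CL.$$
Thus $\mathbb E|F_K|\le CL$.

Let $G'=\bigcup_{k=0}^K(J_k\setminus F_k)\subset G$. Given $F_k$, layer $k$ is $eq$-spread, and all later layers are functions of $F_k$. Summing over the ways of assigning the elements of a set to layers shows that $G'$ is $(K+1)eq$-spread.

Suppose (6) holds and $G'$ misses some $T\in\mathcal T$. Then $T\cap J_k=T\cap F_k$ for every $k$, and (7) gives $|F_K|\ge\theta|T|/2$. By (5), $|T|\ge5a/\eta_1$, so $|F_K|\ge L^3/2$. This has probability at most $1/4$.

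Hence $G'$ meets all of $\mathcal T$ with probability at least $1/2$. Conditioned on that event it is $p$-spread, because $2(K+1)eq\le p$.

*Step 2: removing the list.* Put $a_0=5a+\log(4n)\le2aL$. The $p$-spread laws on $\mathcal D$ form a nonempty compact convex set. By the minimax theorem it suffices to find, for each probability vector $g$ on subsets of $[n]$, such a law with $\mathbb E\,\Gamma(G')\le e^{a_0}$, where
$$\Gamma(A)=\sum_{T:\,T\cap A=\emptyset}g(T)e^{\eta_1|T|}.$$

Put each $T$ into $\mathcal T$ independently with probability $\min\{1,2n\,g(T)e^{\eta_1|T|-a_0}\}$. Then (5) holds with probability at least $1/2$. A fixed set $A$ with $\Gamma(A)>e^{a_0}$ meets all members of $\mathcal T$ with probability at most $e^{-2n}$.

A union bound gives a list satisfying (5) for which every set meeting all its members has $\Gamma\le e^{a_0}$. Apply Step 1 to this list. ∎

### C.3 Conditioning on the sample

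From now on, $G$ denotes the $\frac12$-thinning of the set in Lemma 4. It is $(a_1,p/(4L^8))$-hitting with $a_1=2aL$, since $(1+e^{-\eta_1})/2\le e^{-\eta_1/4}$. By Lemma 1 and Strassen's theorem we can couple it so that $G\subset R'$, where $R'\sim\mu_p$. Put
$$\varepsilon=L^{-10},\qquad\rho=L^{-13},\qquad\tau=pL^{-22},\qquad\gamma=L^{-34},\qquad h=L^{-60}.$$

Obtain $R\sim\mu_p$ from $R'$ by keeping each coordinate with probability $\rho$ and resampling it otherwise. Given $R$, the coordinates of $R'$ are independent, with means
$$x_i^*=p+\rho(R_i-p).$$
We prove that, with probability at least $1/2$, the law of $G$ given $R$ is $(a_1,h)$-hitting on $R$. This implies Theorem 3.

*Step 1: setup.* Suppose the claim fails. Then there is a size $s$ such that, for a set of values of $R$ of probability at least $1/(2n)$, we can choose $T=T(R)\subset R$ with
$$|T|=s,\qquad\Pr(G\cap T=\emptyset\mid R)>e^{a_1-hs}.$$
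Put $T=\emptyset$ for the other values of $R$, and put $b=hs$. Then $b>a_1$, and the event $E=\{|T|=s,\ G\cap T=\emptyset\}$ has probability at least $e^{-b}$.

Let $Y$ be a $\gamma$-thinning of $T\cap R'$. Let $P$ be the joint law of $(G,R',R,Y)$, and let $Q=P(\,\cdot\mid E)$. Then $\mathrm{KL}(Q\|P)\le b$. All expectations and information quantities below refer to $Q$. Under $Q$, the set $Y$ is still a $\gamma$-thinning of $T\cap R'$, and $Y\subset R'\setminus G$.

Put $m=\mathbb E|Y|$ and $\sigma=p+\rho(1-p)\in[\rho,\frac12]$. Properties 2(a) and 3(a) give $\mathbb E|T\cap R'|\ge\sigma s/2-b$. Hence
$$m\ge\gamma\sigma s/4\ge L^{13}b/4,\qquad b+a_1+\mathsf H(Y)+1\le2Lm.\tag{8}$$
We derive incompatible bounds on $\mathsf I(Y;R',G)$.

*Step 2: lower bound.* Put $y_i=Q(i\in Y\mid Y_{<i})$, $S=\{i:y_i>\tau\}$ and $w_i=y_i\mathbf 1_{\{i\notin S\}}$. Let $m'=\mathbb E|w|=\mathbb E|Y\setminus S|$.

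We have $\mathbb E|S|\le m/\tau$, and membership of $i$ in $S$ depends only on $Y_{<i}$. Properties 2(a) and 3(a) therefore give
$$m-m'\le\gamma\,\mathbb E|R'\cap S|\le\gamma(2pm/\tau+2Lm)\le3L^{-12}m.\tag{9}$$

Apply Property 2(a) with Property 3(a) to $w/\tau$. Apply it also with Property 3(b) to the sets $\{i:w_i>z\}$, and integrate over $0<z<\tau$. Using (8), we get
$$\mathbb Ew(R')\le(1+\varepsilon)pm'+\frac{2\tau Lm}{\varepsilon},\qquad\mathbb Ew(G)\ge\frac{pm'}{8L^9}-\tau m.$$
Since $m'\ge m/2$, it follows that $\mathbb Ew(R'\setminus G)\le(1-2\varepsilon)pm'$.

Let $y_i'=Q(i\in Y\mid Y_{<i},R',G)$, which vanishes outside $R'\setminus G$. The chain rule gives $\mathsf I(Y;R',G)=\sum_i\mathbb E\,\mathrm{kl}(y_i'\|y_i)$. Discard the terms with $i\in S$. For the others use $\mathrm{kl}(y'\|y)\ge y'\log(y'/y)-y'+y$, whose linear part has mean zero. The log-sum inequality and (9) yield
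$$\mathsf I(Y;R',G)\ge m'\log\frac{m'}{\mathbb Ew(R'\setminus G)}\ge m\log\frac1p+(L^{-10}-6L^{-11})\,m.\tag{10}$$

*Step 3: upper bound.* Under $P$, the set $G$ is independent of $Y$ given $R'$. Under $Q$ we have $Y\subset R'$. Let $\mathcal G_i$ be generated by $(Y,R_{<i},R'_{<i})$. The chain rule and convexity give
$$\mathsf I(Y;R',G)\le\mathbb E\,\mathrm{KL}(Q_{R',G|Y}\|P_{R',G})\le b+m\log\frac1p+\mathbb E\sum_{i\notin Y}\mathrm{kl}\big(Q(i\in R'\mid\mathcal G_i)\,\|\,p\big).\tag{11}$$

Define
$$x_i=Q(i\in R'\mid Y,R,R'_{<i}),\qquad x_i^\circ=P(i\in R'\mid Y,R),\qquad z_i=Q(i\in R\mid\mathcal G_i).$$
We need three estimates.

1. Under $P$, the coordinates of $R'$ are independent given $(Y,R)$. Hence $\mathbb E\sum_i\mathrm{kl}(x_i\|x_i^\circ)\le b$.

2. Outside $T$ we have $x_i^\circ=x_i^*$. On $T\setminus Y$ we have $x_i^*=\sigma$ and $x_i^\circ=\sigma(1-\gamma)/(1-\sigma\gamma)$. Hence $\sum_{i\notin Y}\mathrm{kl}(x_i^\circ\|x_i^*)\le2s\sigma\gamma^2\le8\gamma m$.

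3. We have $\mathbb E[x_i^*\mid\mathcal G_i]=p+\rho(z_i-p)$. By convexity and the chain rule,
$$\mathbb E\sum_i\mathrm{kl}\big(\mathbb E[x_i^*\mid\mathcal G_i]\,\|\,p\big)\le\rho\,\mathbb E\,\mathrm{KL}(Q_{R,R'|Y}\|P_{R,R'})\le\rho(b+\mathsf H(Y))\le2\rho Lm.$$

Note that $Q(i\in R'\mid\mathcal G_i)=\mathbb E[x_i\mid\mathcal G_i]$. By Property 2(c), using the triangle inequality for $d$ and the joint convexity of $d^2$, the last sum in (11) is at most $CL(b+\gamma m+\rho Lm)$. By (8),
$$\mathsf I(Y;R',G)\le m\log\tfrac1p+CL^{-11}m.$$
For large $n$ this contradicts (10). ∎

## Appendix D. Proof of Theorem 4

Put $A=uN_k>0$.

*Upper bound.* In either model the family $\mathcal D$ associated with $\mathcal B_{k/16}$ lies in $\mathcal B_{k/8}$. Give every $j$ an independent Poisson clock of rate one. Let $T_t$ be the union of the sets ${\uparrow}j$ over the clocks that have rung by time $t$, and put $t_0=8u/k$.

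A set $D\in\mathcal D$ is disjoint from $T_{t_0}$ if no clock in its downward closure has rung. This has probability at least $e^{-u}$. Therefore $g(T)=e^u\Pr(T_{t_0}=T)$ is feasible in (1).

Put $\alpha=A/(2u)$. We claim that whenever $|T|\le A/2$,
$$\sum_j\min\{|{\uparrow}j\setminus T|,\alpha\}\ge k\alpha.$$
Let $W=\{j:|{\uparrow}j\setminus T|>\alpha\}$. The claim is clear if $|W|>k$. Otherwise,
$$\sum_{j\notin W}|{\uparrow}j\setminus T|=\sum_{i\notin T}|{\downarrow}i\setminus W|\ge\frac ku(A-|T|)\ge k\alpha.$$

Let $X_t$ be the sum of the jumps of $|T_t|/\alpha$, each capped at one. By the claim, $e^{kt/2-X_t}$ is a supermartingale until $|T_t|$ exceeds $A/2$. Before that time $X_t\le u$. Thus $\Pr(|T_{t_0}|\le A/2)\le e^{-3u}$, and
$$\mathcal K(6u/A)\le e^u(e^{-3u}+e^{-3u})<e^{-u}.$$
By Property 1, $N\ge N_k/6$. Theorem 1 gives the upper bound.

*Lower bound.* Let $W$ attain the minimum defining $N_k$. Call $i$ *heavy* if $|{\downarrow}i\setminus W|\ge k/u$. There are at most $A$ heavy samples, and the sum of $|{\downarrow}i\setminus W|$ over the others is at most $Ak/u$.

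Let $R\sim\mu_p$ with $p=\min\{1/2,u/(8A)\}$. With probability at least $e^{-u/4}$, the set $R$ contains no heavy sample. Independently, with probability at least $7/8$, its other samples have at most $k$ predecessors outside $W$ in total.

Hence $R\in\mathcal B_{2k}$ with probability greater than $2e^{-u}$. Lemma 2 with $s=p$ and $s'=0$ gives $\mathcal E^*\ge p^{1-1/r}/2$. ∎
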